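# Every Connected Totally Unimodular Column Set of Large Nullity Makes Quantified Linear Programming EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Quantified Linear Program (QLP) is a linear system under a string of existential and universal quantifiers. Subramani claimed that QLPs with totally unimodular (TUM) matrices can be decided in polynomial time, and asked which other structures are tractable. We study QLPs in equality form, with bounded variables, whose columns are taken with repetition from a fixed matrix V with nonzero, pairwise non-parallel columns. We show that there is an absolute constant n₀ with the following property. If V is TUM and has a connected component of nullity at least n₀, then the problem is `EXPTIME-complete`. If every component has nullity at most 1, the problem is in `P`. The intermediate nullities remain open. Hardness holds even for a constant number of equations whose incidence graph with the variables is a tree. We also determine exactly the rational matrices V = [I | D] on which Fourier-Motzkin quantifier elimination, with pruning of parallel rows, takes polynomial time.

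## 1 Introduction

Subramani [Sub03] proposed Quantified Linear Programs as a language for decisions that alternate with uncertain events, and gave an elimination algorithm for them. That paper asserts that the algorithm is polynomial on TUM matrices and that the general problem is in `PSPACE`. It asks for the complexity of the general problem, and for further constraint structures on which the algorithm is polynomial.

The underlying question is whether structure in the matrix can compensate for alternation in the quantifier string. We examine it in a setting that favors structure. We fix the columns once and for all, so that an instance may only repeat them, order them and assign them quantifiers and ranges. Our contributions are the following.

1. A taxonomy of TUM column sets (Theorem (7.1)). The problem is in `P` if all components have nullity at most 1. It is `EXPTIME-complete` for *every* TUM column set with a component of nullity at least an absolute constant n₀. For flows on a fixed simple graph, this means that cacti are easy, and that every 2-connected graph with enough independent cycles is hard.
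2. `EXPTIME`-completeness for a constant number of equations with coefficients 0, ±1 and an acyclic incidence graph (Corollary (6.1)).
3. An exact description of the rational column sets on which the elimination algorithm, pruning parallel rows, is polynomial (Theorem (4.1)).

Since `P` ≠ `EXPTIME`, the polynomial bound in Lemma 6.3 of [Sub03] is false, and no other algorithm can achieve it. The `PSPACE` bound in its Theorem 5.2 is false unless `PSPACE` = `EXPTIME`.

Section §2 defines the problem, and Section §3 discusses earlier work. Section §4 analyzes elimination. Section §5 builds a hard game on a fixed number of accounts, which Section §6 embeds in three families of matrices. Section §7 shows that these families are unavoidable. Section §8 lists open problems.

## 2 Problem Statement

A *column set* is a rational matrix V whose columns are nonzero and pairwise non-parallel.

**Definition 2.1** QLP(V) *is the problem of deciding sentences*

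$$Q_1z_1\in[l_1,u_1]\ \cdots\ Q_Nz_N\in[l_N,u_N]\qquad \sum_{t=1}^N z_tv_t=b, \tag{1}$$

*where each* $Q_t$ *is* ∃ *or* ∀, *each* $v_t$ *is a column of V, and the rational data* $l_t\le u_t$ *and b are written in binary.*

If V is TUM, then so is the matrix obtained by writing the equations and bounds of (1) as inequalities. After shifting variables and inserting dummy ones, (1) is a TUM QLP in the sense of [Sub03].

We use standard facts about the column matroid of V [Oxl11]. Its *components* form the finest partition of the columns into sets with linearly independent spans. The *nullity* of a set of columns is its size minus its rank. A component of nullity 1 is a *circuit*, i.e., a minimal dependent set. To *contract* a column is to pass to the quotient by its span. A *minor* is obtained by deletions and contractions. All reductions are polynomial-time many-one reductions.

### 2.1 Games and winning sets

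As in [Sub03], **X** is the existential player and **Y** the universal player. A *game* is a sequence of moves together with a convex *target*. Each move has an owner, a direction v and a range [l, u]. The owner picks z ∈ [l, u] and adds zv to the current position. If l = u, the move is a *constant*. Play starts at the origin unless we say otherwise, and **X** wins if it ends in the target. Thus (1) is a game with target {b}.

The *winning set* consists of the starting positions from which **X** can force a win. Prepending a move changes the winning set W into

$$\bigcup_{z\in[l,u]}(W-zv)\quad\text{for }\mathbf X,\qquad\qquad \bigcap_{z\in[l,u]}(W-zv)\quad\text{for }\mathbf Y.$$

Winning sets are therefore convex, and *we may assume that* **Y** *plays only endpoints.*

All ranges are bounded. Hence we can always compute a number of polynomial bit length that bounds every reachable position. When we call a range *large*, we mean that it is chosen from such a bound.

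**Lemma 2.1** QLP(V) *is in* `EXPTIME`. *If V′ is a minor of V, up to a linear isomorphism and scaling of columns, then* QLP(V′) *reduces to* QLP(V).

**Proof:** Give each existential variable one copy for every sequence of earlier endpoint choices of **Y**. This yields an equivalent linear program of exponential size. Deletion, isomorphism and scaling are immediate. To simulate the contraction of v, append a move of **X** along v with a large range. □

## 3 Motivation and Related Work

QLPs arose in real-time scheduling, where Gerber, Pugh and Saksena [GPS95] gave a polynomial elimination procedure for relative timing constraints. There, the quantifier order is tied to the constraints. In (1), each column is an action that may recur at any time and be taken by either player. Our results do not contradict the tractability of classes that restrict this freedom.

QLPs with prefix ∀\*∃\* are `coNP-complete` [Sub03], and robust network design gives related `coNP`-hardness results for flows [COSS07]. If universal variables range over the whole real line, the problem is in `P` [RESW14]. Higher lower bounds are known once implications [ERSW14] or discrete variables [CH17, GJOW26] are allowed. We know of no published exponential-time lower bound for QLPs themselves.

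In discrete settings, structural restrictions often fail to make quantified problems tractable [GGS05]. In particular, quantified Boolean formulas of bounded pathwidth are `PSPACE-complete` [AO14]. Wu et al. [WZG+26] use small treewidth to accelerate Fourier-Motzkin elimination. Corollary (6.1) limits what width can achieve under arbitrary alternation.

We borrow several tools. The recursion for winning sets is classical in control [BR71]. Lemma (5.1) combines the stack encoding of Siegelmann and Sontag [SS95], complementary slackness, and the halving construction of Stockmeyer and Meyer [SM73]. Section §7 follows the Ramsey method for unavoidable minors [DOOV96]. The key new step is Lemma (6.1), by which a single equation, imposed only at the end of play, enforces arbitrarily many separate exchanges.

## 4 The Quantifier Elimination Algorithm

Algorithm 4.1 of [Sub03] treats the variables from the innermost outwards. It replaces a universal variable by its worst endpoint in each row. It removes an existential variable by Fourier-Motzkin elimination, with the bounds of that variable among the rows. Following the running-time analysis in [Sub03], we take pruning to mean that, among rows whose left sides are positive multiples of each other, only the tightest is kept.

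**Theorem 4.1** *Let V = [I | D] be a rational column set. If every component has rank at most 2 or nullity at most 1, the algorithm decides* QLP(V) *in polynomial time. Otherwise, it generates* $2^{\Omega(N)}$ *rows on some instances with N variables.*

**Proof:** Apart from variable bounds, every row has the form $\sum_t\lambda(v_t)z_t\le c$ for a linear functional λ, its *normal*. We consider normals up to scaling, and they occur with both signs. A universal step creates no new normals. An existential step along v retains the old normals, by combining rows with bounds. It also adds μ(v)λ − λ(v)μ for all normals λ, μ that do not vanish on v. Different components never interact.

In a component of rank at most 2, every new normal annihilates a column, so there are finitely many. In a circuit, the initial normals are nonzero on exactly two columns. Elimination preserves this property, and each pair of columns determines one normal. In both cases the number of derived rows is bounded. The multipliers come from a fixed finite set, so bit lengths remain polynomial.

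Now suppose that some component has rank at least 3 and nullity at least 2. We first find a small minor. Let C be a largest circuit of the component. Any two elements of the component lie in a common circuit, and two triangles that share an element and span rank 3 contain a circuit of size 4. Hence |C| ≥ 4.

By connectivity, there is a minimal set F, disjoint from C, whose span meets span(C) in a nonzero vector v. If v were parallel to some c ∈ C, then (C − c) ∪ F would be a circuit. Maximality would give |F| = 1, and hence two parallel columns. So v is parallel to no element of C. Contract all but one element of F, and then further columns outside span(C), until only that space remains.

Scale C so that its columns $v_i$ sum to zero, and write $v=\sum\alpha_iv_i$. No |C| − 1 of the $\alpha_i$ are equal, so we can choose four of them with no three equal. Contract the rest of C. After relabeling, the minor has columns $v_1,\dots,v_4,v$ with $v_1+\dots+v_4=0$, $\alpha_1\ne\alpha_2$ and $\alpha_3\ne\alpha_4$.

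Consider the instance with b = 0 whose variables are existential, range over [−1, 1], and run through the columns of V in repeated rounds. After boundedly many rounds, the normal of every hyperplane spanned by columns has appeared. Describe a normal of the minor by its values on $v_1,\dots,v_4$. We then have every $e_i-e_j$.

Eliminating v between $e_1-e_2$ and $e_3-e_4$ gives (a, −a, a′, −a′), where we may assume a, a′ > 0. Combining this with $e_4-e_2$ gives (a, −a − a′, a′, 0). In coordinates $x_1,x_2,x_4$ for the basis $v_1,v_2,v_4$, this is a multiple of $x_1-\theta x_2$ with θ > 1.

Elimination combines $x_i-\theta^px_j$ and $x_j-\theta^qx_k$ into $x_i-\theta^{p+q}x_k$, and exponent 0 is available for every pair of indices. So $x_1-\theta^px_2$ and $x_1-\theta^qx_2$ yield $x_1-\theta^px_4$ and $x_4-\theta^qx_2$, and then $x_1-\theta^{p+q}x_2$. The interval of available exponents doubles in a bounded number of rounds. While two rounds remain, distinct normals give non-parallel rows, which survive pruning. □

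In particular, total unimodularity is not preserved by elimination, contrary to Lemma 6.1 of [Sub03]. A pivot uses one pivot row, whereas a Fourier-Motzkin step uses many at once.

## 5 A hard game on a fixed number of accounts

A *game with checks* has no target. Between moves it contains checks of the form $s_j\ge c$ on the current position s, and **X** wins if all of them hold.

**Lemma 5.1** *For some fixed dimension and some fixed finite set of integer directions, games with checks are* `EXPTIME-hard`.

**Proof:** Fix a one-tape machine with tape alphabet {0, 1} and blank 0 that decides a suitably encoded `EXPTIME-complete` language. It does so within $2^h$ steps, where h is polynomial in the input length. Its accepting and rejecting states are absorbing.

*Step 1: The machine as a sequence of layers.* Encode the control state by its indicator vector. Encode each half $b_1b_2\ldots$ of the tape by $r=\sum_i(2b_i+1)4^{-i}\in[1/3,1]$. Then $b_1=(4r-2)^+-(4r-3)^+$. Removing $b_1$ gives $4r-1-2b_1$, and prepending b gives (r + 2b + 1)/4. The product of a bit b with r ∈ [0, 1] is $(r+b-1)^+$, which allows selection among transitions.

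Thus one machine step is a fixed circuit of affine maps and positive parts. Carrying signed values as differences, we write it as a fixed composition of *layers* $z\mapsto(Mz+c)^+$ on a fixed space $\mathbb R^d$. The same is true of initialization from z = 0, and of prepending either input bit to the tape. All values in an actual computation are bounded by a constant.

*Step 2: Layers as linear constraints.* A *state* is a triple (z, η, γ) in a fixed cube $K=[-B,B]^{2d+1}$. A layer relates (z, η, γ) to (z′, η′, γ′) if, for some π,

$$z'\ge0,\qquad z'\ge Mz+c,\qquad \|\eta'\|_\infty\le\tfrac12,\qquad 0\le\pi\le\mathbf 1+\eta',$$

$$\eta=\varepsilon M^{T}\pi,\qquad \gamma=\varepsilon(\gamma'+\mathbf 1\cdot z'-c\cdot\pi).$$

Here ε > 0 is a rational constant with $\varepsilon\|M^T\|_\infty\le1/3$ for every layer. Put Γ = γ − η·z, and define Γ′ likewise. Substitution gives

$$\Gamma/\varepsilon-\Gamma'=\pi\cdot(z'-Mz-c)+(\mathbf 1+\eta'-\pi)\cdot z'\ \ge 0. \tag{2}$$

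Consider a chain of related states that starts with z = 0, γ = 0 and ends with η = 0, γ = 0. Then Γ vanishes at both ends, so every term on the right of (2) vanishes at every layer. In each coordinate, one of $\pi_i$ and $1+\eta'_i-\pi_i$ is positive. Hence $z'=(Mz+c)^+$ throughout.

Conversely, the actual computation extends to such a chain. Work backwards from η = 0. Put $\pi_i=1+\eta_i'$ if $(Mz+c)_i>0$ and $\pi_i=0$ otherwise, and put γ = η·z. All these states lie in K if the constant B is large enough.

Composing layers gives four fixed rational polytopes in K × K: one for initialization, two for loading a bit, and a polytope P for a machine step.

*Step 3: Iteration.* We use a constant number of registers. **X** can overwrite a register by a move along its coordinate followed by checks of its bounds. A copy is an overwrite followed by an equality check.

First **X** supplies the initial state and the chain that loads the input, one link at a time, and each link is checked. Call the resulting state α. Next **X** supplies a state β, which is checked to have η = 0, γ = 0 and the accepting control state. The machine accepts exactly when these can be chosen with $(\alpha,\beta)\in P^{2^h}$.

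Repeat the following h times. **X** picks μ ∈ K. **Y** adds y ∈ [0, 1] to a register that has been reset to zero. Then **X** picks α′, β′ ∈ K subject to

$$\|(\alpha',\beta')-(\alpha,\mu)\|_\infty\le2By,\qquad \|(\alpha',\beta')-(\mu,\beta)\|_\infty\le2B(1-y),$$

and (α′, β′) is copied to (α, β). Finally, check that (α, β) ∈ P.

Each endpoint of y forces one of the two halves and makes the other inequality vacuous. By induction, **X** wins with k repetitions left exactly when $(\alpha,\beta)\in P^{2^k}$.

Up to scaling, the checks involve a fixed finite list of integer linear forms in the registers. Take the values of these forms as the coordinates of the position. □

**Lemma 5.2** *For some fixed m, games in* $\mathbb R^m$ *with directions in* $\{0,\pm1\}^m$, *no checks, and target* $\mathbb R^m_+$ *are* `EXPTIME-hard`.

**Proof:** Take a game from Lemma (5.1). Let Ω bound the absolute values of all reachable coordinates and all check constants. Add a coordinate 0. Working backwards, we replace each suffix G by a game G′ without checks, whose target is the nonnegative orthant, so that:

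(a) for every s reachable at that point, **X** wins G from s if and only if **X** wins G′ from (0, s);

(b) **X** loses G′ whenever coordinate 0 is initially negative.

For the empty suffix, G′ adds Ω to every coordinate except coordinate 0. An ordinary move is prepended unchanged.

Suppose that we must prepend a check $s_j\ge c$. Let H bound the total change of any coordinate in G′. Let κ be the total change of coordinate j in G′ when **X** always maximizes it and **Y** always minimizes it. Then **X** loses G′ if coordinate j starts below −κ. Also, **X** wins G′ if coordinate j starts at −κ or above and all other coordinates start at H or above.

Put Λ = 3(H + Ω), and prepend these two moves:

1. **Y** moves by y ∈ [0, Λ + κ + c] along the vector with entry −1 in coordinate j and entry 2 elsewhere.
2. **X** moves by x ∈ [0, Λ] along $e_j-e_0$.

Start from (0, s). If y = 0, then (b) forces x = 0, and G′ is played from (0, s). If y is maximal, then coordinate j can be raised to at most $s_j-c-\kappa$, so **X** loses when $s_j<c$. When $s_j\ge c$, the choice x = Λ wins, because it leaves every other coordinate at least H. This proves (a). The choice y = 0 proves (b). Each check multiplies H + Ω by at most a constant, so bit lengths stay polynomial.

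The directions now have integer entries bounded by a constant C. Split each coordinate into C copies, and spread each entry over the copies as entries 0, ±1. At the end, let **X** move along differences of copies with large ranges. Then only the sum of the copies matters. □

In a *transfer game*, the coordinates are called *accounts* and the target is the nonnegative orthant. Each move is a constant or a *transfer*, i.e., a move along some $e_i-e_j$. The game is *bipartite* if the accounts are divided into two fixed classes and every transfer joins different classes. Winning sets of transfer games are upward closed.

**Lemma 5.3** *For some fixed number n of accounts, bipartite transfer games are* `EXPTIME-hard`.

**Proof:** Take a game from Lemma (5.2), and let $\mathcal D=\{0,\pm1\}^m$. Create accounts 1, …, m, and accounts (v, −1), (v, 0), (v, 1) for each $v\in\mathcal D$. Replace a move by z along v with a transfer of z from (v, −1) to (v, 1). Put

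$$T_j=\{j\}\cup\{(v,v_j):v\in\mathcal D\}.$$

Write s(S) for the total balance of a set S of accounts. Coordinate j of the original game equals $s(T_j)$. We need an endgame that tests all the inequalities $s(T_j)\ge0$.

Join two accounts by an edge if no $T_j$ contains both, and let e(S) count the edges inside S. The accounts are partitioned into $k=|\mathcal D|+1$ cliques, namely {1, …, m} and the triples. Hence e(S) ≥ |S| − k. The integer

$$c(S)=k-|S|+2e(S)$$

is therefore at least e(S). It vanishes exactly on the independent sets of size k. Such a set contains some account j, so it is $T_j$.

Let Ω bound $\|s\|_1$. The endgame has three stages.

1. Subtract Ω from every account, and put kΩ in a new account, the bank.
2. For each edge, add 2Ω to one end, and let **Y** transfer an amount in [0, 2Ω] to the other end.
3. For each account, let **X** transfer to it an amount in [0, kΩ] from the bank.

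**X** wins stage 3 exactly when every set S of non-bank accounts enters it with total at least −kΩ. The least total that **Y** can arrange for S is s(S) − Ω|S| + 2Ωe(S). So **X** wins the endgame exactly when s(S) + Ωc(S) ≥ 0 for all S. This condition is automatic unless S is some $T_j$, and then it is the required test.

Finally, split each account i into $i^+$ and $i^-$. Perform a transfer between i and j on $i^+$ and $j^-$, and apply constants to $i^+$. At the end, let **X** transfer between $i^+$ and $i^-$ with a large range. □

## 6 Books, suns and fans

We use three families of graphic column sets.

- The *book* $B_n$ has columns $f,\ g_i,\ g_i+f$ for 1 ≤ i ≤ n, where $f,g_1,\dots,g_n$ are independent. It consists of n triangles on a common edge.
- The *sun* $S_n$ has columns $f_i,\ g_i,\ g_i+f_i$ for 1 ≤ i ≤ n, where the only relation among the $f_i$ and $g_i$ is $\sum f_i=0$. It is a cycle with a triangle on each edge.
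- The *fan* $F_n$ has columns $e_0,\dots,e_{n-1}$ and the consecutive differences $e_i-e_{i+1}$.

Let W be a convex subset of a space U, closed under adding nonnegative multiples of two vectors $g_1,g_2$. Fix R ≥ 0. Define $W^{\mathbf X}$ as the set of s such that

$$s+wg_1+(R-w)g_2\in W$$

for some w ∈ [0, R]. Define $W^{\mathbf Y}$ by requiring this for all w ∈ [0, R]. Up to a constant, a transfer is such a division of an amount R between two accounts.

**Lemma 6.1** *For each player* $\mathbf Z\in\{\mathbf X,\mathbf Y\}$ *there are an interval J and a sequence of at most nine moves on positions* $(s,\sigma_1,\sigma_2)\in U\times\mathbb R^2$, *along*

$$a_1=(g_1,1,0),\quad a_2=(g_2,0,1),\quad d_1=(0,1,0),\quad d_2=(0,0,1),$$

*with the following properties for the target* $\{s\in W,\ \sigma_1+\sigma_2=0\}$.

1. *The winning set is* $\{s\in W^{\mathbf Z},\ \sigma_1+\sigma_2=0\}$.
2. *From this set,* **X** *can win while keeping the total change of* $\sigma_1$ *in J.*
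3. *From this set, for either endpoint of J,* **Y** *can ensure that* **X** *loses unless the change equals that endpoint.*

*The endpoints of J and of all the ranges are fixed multiples of R.*

**Proof:** Let σ be the initial value of $\sigma_1+\sigma_2$.

Suppose that **Z** = **Y**. Add the constant $-Rd_2$. Let **Y** move by y ∈ [0, R] along $a_1$, and then let **X** move by x ∈ [0, R] along $a_2$. The target requires σ − R + y + x = 0. The choice y = 0 forces σ ≥ 0, and y = R forces σ ≤ 0. Hence σ = 0 and x = R − y. All three claims follow with J = [0, R].

Suppose that **Z** = **X**. Take J = [R, 2R] and use the following moves.

- **Y** moves by $y_1,y_2,y_0\in[0,R]$ along $a_1,a_2,d_1$.
- **X** moves by $\xi_1,\xi_2\in[-R,0]$ along $d_1,d_2$.
- **Y** moves by η ∈ [0, R] along $d_1$.
- **X** moves by $x_1,x_2\in[0,R]$ along $a_1,a_2$.
- The constant $-2Rd_2$ is added.

The target requires

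$$\sigma+y_0+y_1+y_2+\xi_1+\xi_2+\eta+x_1+x_2=2R, \tag{3}$$

and the change of $\sigma_1$ is $\delta=y_0+y_1+\xi_1+\eta+x_1$.

If all moves of **Y** are 0, then (3) forces σ ≥ 0. If all are R, it forces σ ≤ 0. So σ = 0 is necessary. In the first play **X** must then choose $\xi_i=0$ and $x_i=R$, giving δ = R. In the second, **X** must choose $\xi_i=-R$ and $x_i=0$, giving δ = 2R. This proves claim 3.

Now let $y_0=y_1=y_2=0$. Since η may turn out to be 0, **X** must choose $\xi_1=\xi_2=0$. If **Y** then plays η = R, we get $x_1+x_2=R$. So $s\in W^{\mathbf X}$ is necessary.

For sufficiency, let σ = 0 and let w witness $s\in W^{\mathbf X}$. The target remains convex when we add the condition δ ∈ J, so we need only consider endpoint moves of **Y**.

- If $y_0+y_1\le R$, choose $\xi_1=-y_0-y_1$ and $\xi_2=-y_2$. Answer η = 0 with $(x_1,x_2)=(R,R)$, and η = R with (w, R − w). Then δ is R or R + w.
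- If $y_0=y_1=R$, choose $\xi_1=\xi_2=-R$, $x_1=R-\eta$ and $x_2=R-y_2$. Then δ = 2R.

In each case (3) holds, $y_1+x_1\ge w$, and $y_2+x_2\ge R-w$. The final value of s therefore lies in W. □

**Theorem 6.1** *For the constant n of Lemma (5.3), the problems* $\mathrm{QLP}(B_n)$, $\mathrm{QLP}(S_n)$ *and* $\mathrm{QLP}(F_{2n})$ *are* `EXPTIME-complete`.

**Proof:** By Lemma (2.1), it suffices to simulate a bipartite transfer game. Constants are always available, since the columns span the space.

*Books.* Write a position as $\sum s_ig_i+\sigma f$. We aim for the target $\mathbb R^n_+\times\{0\}$. Work backwards through the transfer game, maintaining the winning set W × {0}, where W is the winning set of the current suffix. For a transfer between i and j, use Lemma (6.1) with

$$a_1=g_i+f,\qquad a_2=g_j+f,\qquad d_1=d_2=f.$$

Here σ plays the role of $\sigma_1+\sigma_2$, so claim 1 preserves the invariant. Call the resulting game $G_B$. It needs only the directions $g_i+f$ and f.

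To change the target to {0}, append for each i a move of **X** along $g_i$ with a large nonpositive range.

*Suns.* Put $\epsilon_i=1$ on one class of accounts and $\epsilon_i=-1$ on the other. After sign changes, the columns are $f_i,\ g_i,\ g_i+\epsilon_if_i$. Write a position as $\sum s_ig_i+\sum\tau_if_i$. We maintain the winning set $\{s\in W,\ \text{all }\tau_i\text{ equal}\}$.

For a transfer between i and j, with $\epsilon_i=1$ and $\epsilon_j=-1$, use Lemma (6.1) with $\sigma_1=\tau_i$ and $\sigma_2=-\tau_j$. Follow it with a move of **X** along $f_k$, with range J, for every k ≠ i, j.

By claim 1, a winning position has $s\in W^{\mathbf Z}$ and $\tau_i=\tau_j$. By claim 3, the interval $\tau_k+J$ must contain both endpoints of $\tau_i+J$, so $\tau_k=\tau_i$. By claim 2, these conditions suffice. We finish with moves along the $g_i$ as before.

*Fans.* Play $G_B$ with $f=e_0$ and $g_i=e_{2i-1}-e_0$. Its directions are columns of $F_{2n}$. It remains to realize its target.

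Form an acyclic digraph on 0, …, 2n − 1, with arcs from each odd vertex to its neighbors on the path. Let $C_0$ be the cone generated by the vectors $e_a-e_b$ for its arcs (a, b). For 1 ≤ k < n, obtain $C_k$ from $C_{k-1}$ by adding the arc (2k, 0). The digraph stays acyclic.

A position reachable in $G_B$ is supported on vertex 0 and the odd vertices. No arc enters an odd vertex, and in the final digraph every odd vertex has a path to 0. So such a position lies in $C_{n-1}$ exactly when its odd coordinates are nonnegative and its coordinates sum to zero. Thus we may take $C_{n-1}$ as the target of $G_B$.

We now replace a target $C_k$ by $C_{k-1}$, by appending moves. Let U be the hyperplane of vectors with sum zero. Let R bound the $\ell_1$ norm of all positions reachable so far. Apply Lemma (6.1) for **X**, with

$$W=C_{k-1},\qquad g_1=e_{2k-1}-e_{2k},\qquad g_2=e_{2k-1}-e_0,\qquad d_1=d_2=-e_{2k-1}.$$

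Both $g_1$ and $g_2$ lie in $C_{k-1}$, and the directions $a_1=-e_{2k}$ and $a_2=-e_0$ are available. If we precede these moves by the constant $-Rg_2$, the winning set is

$$\{s\in U:\ s-w(e_{2k}-e_0)\in C_{k-1}\text{ for some }w\in[0,R]\}.$$

An acyclic flow with supply vector s carries at most $\|s\|_1$ on any arc. So this set agrees with $C_k$ on reachable positions, and the winner is unchanged.

After n − 1 replacements the target is $C_0$. We change it to {0} by appending, for each arc (a, b) of the path, a move of **X** along $e_a-e_b$ with a large nonpositive range. □

**Corollary 6.1** *For a constant n, it is* `EXPTIME-complete` *to decide QLPs whose bounded variables are partitioned into groups* $Z_0,\dots,Z_n$ *and whose only other constraints are*

$$\sum_{z\in Z_i}z\ge0\quad(i=1,\dots,n),\qquad\qquad\sum_{i=0}^n\ \sum_{z\in Z_i}z=0 .$$

*The same holds for QLPs with bounded variables and n + 1 equations, with coefficients 0, ±1, whose variable-equation incidence graph is a tree.*

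**Proof:** The first system is $G_B$. For the second, add innermost existential variables $s_i$ with large nonnegative ranges. Write $s_i=\sum_{z\in Z_i}z$ for 1 ≤ i ≤ n, and $\sum_is_i+\sum_{z\in Z_0}z=0$. □

## 7 A taxonomy of totally unimodular column sets

We use two Ramsey theorems.

- **(R1)** For every k, each 0/1 matrix with sufficiently many distinct columns has a k × k submatrix that, up to permutations of rows and columns, is the identity, its 0/1 complement, or the matrix with ones exactly on and above the diagonal [DOOV96, BB05].
- **(R2)** For every k, each sufficiently large connected graph has an induced path on k vertices, an induced star with k leaves, or a clique on k vertices [Die17, Proposition 9.4.1].

We also use the fact that two rational representations of a binary matroid differ only by a linear isomorphism and column scaling [Oxl11]. Hence we may look for minors of a TUM matrix over GF(2).

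**Lemma 7.1** *For every n ≥ 3, each connected TUM column set of sufficiently large nullity has* $B_n$, $S_n$ *or* $F_{2n}$ *as a minor.*

**Proof:** Represent the matroid over GF(2) as [I | D]. Every submatrix D′ of D gives a minor [I | D′]. View the columns of D as sets of rows. They are distinct and have size at least 2, since no two columns of [I | D] are parallel. Their number is the nullity, and their intersection graph is connected. Put k = 2n + 1, and let Δ be the number of columns required by (R1).

*Case 1: Some row lies in at least Δ columns.* Apply (R1) to those columns. A triangular submatrix has columns $c_i=e_1+\dots+e_i$. Together with the elements $e_i=c_i+c_{i-1}$, they form the fan $F_k$.

In the other two outcomes, adjoin the common row, which cannot be among the k selected rows. The columns then have the form $e_i+f$ for a single vector f outside the span of $e_1,\dots,e_k$. Contracting $e_k$ makes f a column, so $B_{k-1}$ is a minor.

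*Case 2: Every row lies in fewer than Δ columns.* Apply (R2) to the intersection graph, with parameter $M=k^2\Delta+3$.

Given an induced path $c_1,\dots,c_k$, choose rows $r_i\in c_i\cap c_{i+1}$. No $r_i$ lies in a third column of the path. On these rows, $c_i=r_{i-1}+r_i$ for 1 < i < k, which gives $F_{k-1}$.

Given a clique of size M, fix a common row for each pair of its columns. Choose k distinct columns at random, in order. The probability that the row fixed for some consecutive pair lies in a third chosen column is at most $k^2\Delta/(M-2)<1$. So some choice gives the same submatrix as a path.

Given an induced star with center x and leaves $c_1,\dots,c_n$, the leaves are pairwise disjoint. Choose distinct rows $r_i,r_i'\in c_i$ with $r_i\in x$. On these rows, $\{r_i,r_i',c_i\}$ is a triangle. Moreover $x=\sum f_i$, where $f_i=c_i$ if $r_i'\in x$, and $f_i=r_i$ otherwise. Contracting x gives $S_n$. □

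**Theorem 7.1** *There is an absolute constant n₀ such that the following hold for every TUM column set V.*

1. *If every component of V has nullity at most 1, then* QLP(V) *is in* `P`.
2. *If some component of V has nullity at least n₀, then* QLP(V) *is* `EXPTIME-complete`.

**Proof:** For the first part, row-reduce V and apply Theorem (4.1). For the second, take n from Lemma (5.3), and let n₀ be the corresponding bound in Lemma (7.1). Then V has one of the three minors of Theorem (6.1), and Lemma (2.1) completes the proof. □

## 8 Conclusion

When columns may recur anywhere in the quantifier string, total unimodularity gives almost no protection against alternation. Every connected TUM column set with enough independent dependencies is, on its own, as hard as general Quantified Linear Programming.

Two observations concern the remaining cases.

1. A binary matroid of nullity below n₀ has at most $2^{n_0}$ series classes. So Theorem (7.1) leaves only finitely many connected cases, up to adding elements in series.
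2. For the elimination algorithm there is no gap. A TUM component of rank 2 has at most three columns. By Theorem (4.1), the algorithm with parallel pruning is therefore polynomial on a TUM column set [I | D] exactly when all components have nullity at most 1.

The following problems remain open.

1. How small can n₀ be? Our constant comes from a fixed Turing machine and two Ramsey arguments, and we have not estimated it. The first unresolved case is $B_2$, two triangles that share an edge.
2. Does the taxonomy extend to all rational column sets? Components of rank 2 show that large nullity alone is then insufficient for hardness.
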